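# A COMPLEXITY DICHOTOMY FOR TYPED FEATURE STRUCTURES OF BOUNDED CYCLE WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

King showed that satisfiability of typed feature structures is decidable, by an algorithm that takes exponential time. In this paper, I determine which finite signatures admit a polynomial algorithm on feature structures of bounded cycle width, that is, whose strongly connected components have bounded treewidth. Acyclic feature structures are the simplest case. For each finite signature and each bound, satisfiability is either in P or NP-complete, and a decidable property of the signature and the bound says which. When the property holds, the algorithm extends to every feature structure, at a cost exponential only in the size of a given set of states whose removal restores the bound.

## 1. INTRODUCTION

A grammar fixes one signature and then tests many feature structures against it. So the cost of the test is best measured with the signature held fixed. The main theorem of [King 1994] says that satisfiability is decidable over each rational and computable signature. Its algorithm tries every assignment of species to states. Satisfiability remains decidable for a full feature logic (see [Kepser 1994]), but closed world reasoning about types is NP-hard in general (see [Carpenter and King 1995]). [Penn 2001] discusses this hardness and conditions under which it can be avoided. I know of no earlier classification of the signatures themselves.

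In this paper, I give such a classification for finite signatures and feature structures of bounded cycle width. For each $k\geq 0$, I define a decidable property of finite signatures, *$k$-tameness*. Satisfiability at cycle width at most $k$ is in P if the signature is $k$-tame, and NP-complete if it is not. Cycle width 0 means acyclic, and no bound is placed on reentrancy between different components. The proof uses the dichotomy for constraint satisfaction of [Bulatov 2017] and [Zhuk 2020], but does not consist in applying it to the signature. A feature structure is deterministic and has a root, and these restrictions can make a hard constraint language easy. Proposition 22 gives an example.

The closest classifications that I know concern circuits and networks. [Kosub 2008] classifies the existence of fixed points in Boolean networks. [Idziak and Krzaczkowski 2018] classifies the simultaneous satisfiability of circuits over algebras in congruence modular varieties, with hardness proved up to quotients. On the way to the main theorem, I obtain a dichotomy for the latter problem over every finite algebra with finitely many operations.

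## 2. RESOLVANTS AND CYCLE WIDTH

I recall only as much of [King 1994] as I need.

**Definition 1.** *A finite signature consists of a finite nonempty partial order $\langle\mathfrak T,\preceq\rangle$ of types, a finite set $\mathfrak A$ of attributes, and a partial function $\mathfrak F$ from $\mathfrak T\times\mathfrak A$ to $\mathfrak T$. If $\mathfrak F(\tau,\alpha)$ is defined and $\tau\preceq\tau'$, then $\mathfrak F(\tau',\alpha)$ must be defined, with $\mathfrak F(\tau,\alpha)\preceq\mathfrak F(\tau',\alpha)$. The maximal types are the species.*

I fix a finite signature with $s$ species and an unlimited supply of states. For species $\sigma$ and $\sigma'$, I write $\sigma\to_\alpha\sigma'$ iff $\mathfrak F(\sigma,\alpha)$ is defined and $\mathfrak F(\sigma,\alpha)\preceq\sigma'$.

**Definition 2.** *A feature structure is a finite directed graph with a root from which every state is reachable. Each state $q$ bears a type $\theta(q)$, each arc bears an attribute, and no two arcs leaving one state bear the same attribute. A resolvant is a function $\rho$ from the states to the species such that*

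- *$\theta(q)\preceq\rho(q)$ for each state $q$, and*
- *$\rho(q)\to_\alpha\rho(q')$ for each $\alpha$-arc from $q$ to $q'$.*

A feature structure is satisfiable iff it is true of some object under some interpretation. In a finite signature each type lies below a species, so the signature is rational in King's sense and his characterisation applies.

**Theorem 3** ([King 1994], theorem 24). *A feature structure is satisfiable iff it has a resolvant.*

In particular, satisfiability is in NP.

**Definition 4.** *A graph is $k$-narrow iff, with directions ignored, it has a tree decomposition whose bags have at most $k$ vertices. A directed graph has cycle width at most $k$ iff each of its strongly connected components that contains a cycle is $k$-narrow.*

Thus cycle width 0 allows no cycles, cycle width 1 allows loops, and cycle width 3 allows any number of disjoint cycles.

## 3. CIRCUITS

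An arc can be added to a feature structure only if its source still has the attribute to spare, whereas any number of arcs may enter a state. Circuits have the same asymmetry, and I classify them first.

An operation of arity at least 2 is *cyclic* iff a cyclic shift of its arguments never changes its value. It *preserves* a relation iff applying it coordinatewise to tuples of the relation always gives a tuple of the relation. For relations $\Gamma$ on a set $B$, the problem $\mathrm{CSP}(\Gamma)$ asks whether a conjunction of constraints from $\Gamma$ has a solution in $B$. I use the following known results, in their usual form without idempotence.

**Theorem 5.** *Let $\Gamma$ be a finite set of relations on a finite nonempty set $B$, and let $p>|B|$ be prime.*

*(a) If some cyclic operation preserves $\Gamma$, then $\mathrm{CSP}(\Gamma)$ is in P* ([Bulatov 2017], [Zhuk 2020]).

*(b) If some cyclic operation preserves $\Gamma$, then one of arity $p$ does* ([Barto and Kozik 2012]).

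*(c) If no cyclic operation of arity $p$ preserves $\Gamma$, then $\mathrm{CSP}(\Gamma)$ is NP-complete* ([Bulatov, Jeavons and Krokhin 2005], [Barto and Kozik 2012]).

Fix a finite set $D$, and write $\mathcal P$ for its power set.

**Definition 6.** *A gate is a relation $R\subseteq D^I\times D^O$, where $I$ is a finite set of input ports and $O$ is a finite set of output ports. A circuit is a finite sequence of gates. Each output port in it is a wire, and each input port is connected to a wire of an earlier gate. A solution assigns members of $D$ to the wires so that each gate holds.*

A wire may feed any number of ports, and a gate may accept no output, or several outputs, for a given input. The *constant gate* for $d\in D$ has no input port and one output port, whose value must be $d$.

An *open circuit* has, in addition, a list of free wires that precede all the gates. It *defines* the relation that consists of those tuples on the free wires that extend to a solution. The definable relations of a given arity include the full relation and are closed under intersection.

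**Definition 7.** *The lift of a gate $R$ is the relation $R^\uparrow\subseteq\mathcal P^I\times\mathcal P^O$ that contains $\langle Y,X\rangle$ iff*

$$\text{for each } y\in\prod_{u\in I}Y_u,\ \text{ for some } x\in\prod_{o\in O}X_o,\quad\langle y,x\rangle\in R.$$

*Let $p$ be the least prime greater than $|\mathcal P|$. A family of gates is tame iff some cyclic operation of arity $p$ on $\mathcal P$ preserves the lift of every gate in the family.*

The lift is a one-directional relative of the power set construction of [Feder and Vardi 1998].

**Lemma 8.** *A circuit has a solution iff some assignment of members of $\mathcal P$ to its wires satisfies the lift of each gate.*

**Proof.** A solution gives such an assignment by singletons. Conversely, treat the gates in order. The inputs of each gate already have values in their assigned sets, so the lift supplies values for its outputs in theirs. ∎

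The next proof uses multi-valued polymorphisms, a known counterpart of definability without equality (see [Jeřábek 2018] for a general account). It also uses the link between cyclic operations and constant tuples from [Barto and Kozik 2012].

**Proposition 9.** *If a family of gates contains every constant gate and is not tame, then solvability of circuits over some finite subfamily is NP-hard.*

**Proof.** Here $D$ is nonempty, since otherwise $|\mathcal P|=1$ and every family is tame. There are finitely many $p$-ary operations on $\mathcal P$, so some finite subfamily $\mathcal G$ containing the constant gates is not tame. Below, definability refers to $\mathcal G$. Choose a prime $\ell$ greater than $|D|^{|O|}$ for each gate of $\mathcal G$. By theorem 5(b), no cyclic operation of arity $\ell$ preserves all the lifts of $\mathcal G$. Indices $i$ and $j$ range over the integers modulo $\ell$.

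A *rule* is a pair $\langle a,d\rangle$ with $a\in D^\ell$ and $d\in D$. A list of rules $\langle a_1,d_1\rangle,\dots,\langle a_m,d_m\rangle$ has *rows* $\langle a_1(i),\dots,a_m(i)\rangle$ and *result* $\langle d_1,\dots,d_m\rangle$. A set $\Phi$ of rules is *sound* iff, for each list of its members, each definable relation that contains all the rows contains the result.

It suffices to test one list in which every member of $\Phi$ occurs. Indeed, an open circuit for another list becomes one for this list when each free wire is identified with a position that holds the same rule. It also suffices to test the least definable relation that contains the rows.

Write $a^{(j)}$ for the shift of $a$ given by $a^{(j)}(i)=a(i+j)$. Shifting all the rules of a set only permutes rows, and so preserves soundness. The empty set is sound. Let $\Phi$ be maximal among the sound sets that are closed under shifts, and put

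$$g(X^0,\dots,X^{\ell-1})=\{d\mid \langle a,d\rangle\in\Phi\text{ for some }a\in X^0\times\dots\times X^{\ell-1}\}.$$

This operation is cyclic, so it fails to preserve the lift of some $R\in\mathcal G$. Hence there are $\langle Y^i,X^i\rangle\in R^\uparrow$ and an input $y$, with each $y_u\in g(Y_u^0,\dots,Y_u^{\ell-1})$, such that no member $x$ of

$$B=\{x\mid\langle y,x\rangle\in R\}$$

has $x_o\in g(X_o^0,\dots,X_o^{\ell-1})$ for all $o$.

For each input port $u$, choose $\langle a_u,y_u\rangle\in\Phi$ with $a_u(i)\in Y^i_u$ for all $i$. For each $i$, the lift supplies values $b_o(i)\in X^i_o$ such that $R$ accepts the input $(a_u(i))_u$ with the output $(b_o(i))_o$. Then

$$\text{no }x\in B\text{ has }\langle b_o,x_o\rangle\in\Phi\text{ for all }o.\tag{$*$}$$

For $\mathbf x=\langle x^0,\dots,x^{\ell-1}\rangle\in B^\ell$, let

$$\Phi_{\mathbf x}=\Phi\cup\{\langle b_o^{(j)},x^j_o\rangle\mid j<\ell,\ o\in O\},\qquad W=\{\mathbf x\in B^\ell\mid\Phi_{\mathbf x}\text{ is sound}\}.$$

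List $\Phi$, with result $\mathbf d$, and follow it by the added rules, indexed by the pairs $\langle j,o\rangle$. The rows of this longer list do not depend on $\mathbf x$. If $U$ is the least definable relation that contains them, then

$$W=\{\mathbf x\in B^\ell\mid\langle\mathbf d,\mathbf x\rangle\in U\}.$$

I make three claims about $W$.

First, $W$ is nonempty. Take an open circuit for $U$. For each $j$, place a copy of $R$ before its gates. Connect input $u$ of this copy to the free wire of the rule $\langle a_u^{(j)},y_u\rangle\in\Phi$, and let output $o$ replace the free wire $\langle j,o\rangle$. The new open circuit accepts row $i$ of the list of $\Phi$, because copy $j$ can output $(b_o(i+j))_o$. By soundness it accepts $\mathbf d$. Under $\mathbf d$ each copy receives the input $y$, so the outputs of the copies form a member of $W$.

Second, $W$ is closed under cyclic shifts of its coordinates. Shifting all the rules of $\Phi_{\mathbf x}$ by one gives $\Phi_{\mathbf z}$, where $z^{j+1}=x^j$.

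Third, $W$ contains no constant tuple. For constant $\mathbf x\in W$, the set $\Phi_{\mathbf x}$ would be sound and closed under shifts. It would then equal $\Phi$, contrary to $(*)$.

A cyclic operation of arity $\ell$ maps the $\ell$ shifts of a tuple to a constant tuple. So no such operation on $B$ preserves $W$. Since $0<|B|<\ell$, theorem 5(c) shows that $\mathrm{CSP}(\{W\})$ is NP-complete.

Finally, an instance of this problem converts to a circuit. Represent each variable by a copy of $R$ that receives $y$ from constant gates, so that its output ranges over $B$. Represent each constraint by a copy of the open circuit for $U$. This copy receives $\mathbf d$ from constant gates and $\mathbf x$ from the copies of $R$ that represent its variables. The circuit has a solution iff the instance does. ∎

For the algorithm I need infinite families of gates with concise descriptions. Constraints described by word automata are studied in [Bulatov et al. 2026]. I use tree automata.

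**Definition 10.** *Take a finite ranked alphabet in which each letter has finitely many input and output ports. The ports of a tree are the disjoint union of the ports of its nodes. Let one finite tree automaton recognise a set of legal trees, and let a second read trees whose ports are labelled from $D$. For legal $t$, let $R_t$ be the gate consisting of the labellings of $t$ that the second automaton accepts. The family of these gates is regular.*

In a circuit over a regular family, each gate is given by its tree.

**Proposition 11.** *Tameness of a regular family is decidable from its automata. Solvability of circuits over a tame regular family is in P.*

**Proof.** Regular tree languages are effectively closed under Boolean operations and projection. So I can construct a complete deterministic bottom-up automaton that reads a tree $t$ with a labelling $X$ of its ports from $\mathcal P$, and accepts iff $t$ is legal and $X\in R_t^\uparrow$. Let $H$ be its set of states, and let $e(t,X)$ be the state that it reaches.

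For a cyclic $p$-ary operation $g$ on $\mathcal P$, let $G\subseteq H^{p+1}$ consist of all tuples

$$\langle e(t,X^0),\dots,e(t,X^{p-1}),\ e(t,g(X^0,\dots,X^{p-1}))\rangle,$$

where $g$ acts port by port. The set $G$ is computable, being the set of reachable states of a product automaton. The operation $g$ preserves all the lifts iff each member of $G$ whose first $p$ entries are accepting has an accepting last entry. Trying each $g$ decides tameness.

Now suppose that $g$ preserves all the lifts. For subsets $H^0,\dots,H^{p-1}$ of $H$, let $h(H^0,\dots,H^{p-1})$ be the set of last entries of those members of $G$ whose entry $i$ lies in $H^i$ for each $i<p$. Since $g$ is cyclic, so is $h$.

Let $\mathrm{Acc}$ be the set of all sets of accepting states. Then $h$ preserves $\mathrm{Acc}$. For a letter $\lambda$ of rank $r$ with transition function $\delta_\lambda$, let $\mathrm{Step}_\lambda$ contain $\langle X,H_1,\dots,H_r,H_0\rangle$ iff

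$$\delta_\lambda(X,e_1,\dots,e_r)\in H_0\quad\text{for all }e_1\in H_1,\dots,e_r\in H_r.$$

Here $X$ labels the ports of $\lambda$.

The operations $g$ and $h$ together preserve $\mathrm{Step}_\lambda$. To see this, take $p$ members $\langle X^i,H^i_1,\dots,H^i_r,H^i_0\rangle$, and take $e_j\in h(H_j^0,\dots,H_j^{p-1})$ for $1\le j\le r$. Each $e_j$ is witnessed by a tree $t_j$ with $p$ labellings. Label $\lambda(t_1,\dots,t_r)$ by $X^i$ at the root and by the $i$th labellings below. The automaton then reaches a state in $H_0^i$. On the image of these $p$ labellings under $g$, it reaches $\delta_\lambda(g(X^0,\dots,X^{p-1}),e_1,\dots,e_r)$. So this state lies in $h(H_0^0,\dots,H_0^{p-1})$, as required.

On the disjoint union of $\mathcal P$ and the power set of $H$, combine $g$ and $h$ into one cyclic operation by giving it a fixed value on mixed arguments. By theorem 5(a), the CSP over $\mathrm{Acc}$ and the relations $\mathrm{Step}_\lambda$ is in P.

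Given a circuit, take a variable for each wire and a variable for each node of each tree. Impose the appropriate $\mathrm{Step}_\lambda$ at each node and $\mathrm{Acc}$ at each root. An assignment that satisfies the lifts extends to a solution of this instance: give each node the singleton of the state reached there. Conversely, in any solution, induction shows that the state reached at each node lies in the set assigned to that node. So the lifts are satisfied, and lemma 8 applies. ∎

**Corollary 12.** *Fix a finite algebra with finitely many operations. Given circuits built from variables, constants and these operations, deciding whether some input gives them all the same value is either in P or NP-complete.*

**Proof.** For each element $c$, let $\mathcal G_c$ consist of the constant gates, the graphs of the operations, a gate with one unconstrained output, and a gate that only tests whether its input is $c$. This family is finite, hence regular. The problem is a disjunction over $c$ of circuit problems over $\mathcal G_c$. Conversely, the circuit problem over $\mathcal G_c$ reduces to it: ask whether the tested wires and the constant $c$ can all agree. Apply propositions 9 and 11. ∎

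## 4. THREADS AND BLOCKS

A circuit may use a gate as often as it likes. A feature structure must reach every state from its root, and the signature may limit how often, and in what company, a species can be reached. I therefore associate several families of gates with one signature.

The relations $\to_\alpha$ make the species a directed graph. I call its strongly connected components *classes*, and call a class *recurrent* iff it contains a cycle.

**Definition 13.** *A mode is a set $M$ of recurrent classes such that some resolvant of some tree-shaped feature structure takes a value in each class of $M$.*

The modes are computable. Working up from the leaves, one lists by finite iteration the pairs consisting of the species at the root of a resolved tree and the set of classes that the tree meets.

**Definition 14.** *Let $M$ be a mode.*

- *A thread is a feature structure that is a path $q_0,\dots,q_m$ with $m\geq1$, where $\theta(q_0)$ and $\theta(q_m)$ are species in one class of $M$.*
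- *A side of the thread is a pair $\langle q_i,\beta\rangle$, where $i<m$ and $\beta$ is not the attribute of the arc leaving $q_i$.*
- *A feeder is a thread together with a nonempty path of new states that leaves it through a side. The last state of this path is the tip.*
- *The range of a feeder is the set of values that its resolvants take at the tip. The union of all ranges is $D_M$.*

**Lemma 15.** *The ranges of a mode are computable, and they have the following properties.*

*(a) If $B$ is a range, $\beta$ an attribute and $\tau$ a type, then $\{\sigma'\mid\tau\preceq\sigma'\text{ and }\sigma\to_\beta\sigma'\text{ for some }\sigma\in B\}$ is a range.*

*(b) If $\sigma\in D_M$, then $\{\sigma\}$ is a range, and $\sigma\to_\beta\sigma'$ implies $\sigma'\in D_M$.*

*(c) If $\sigma\to_\alpha\sigma'$ within a class of $M$, and $\sigma\to_\beta\sigma''$ with $\beta\neq\alpha$, then $\sigma''\in D_M$.*

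**Proof.** A range is found by propagating sets of species forward from $q_0$ and backward from $q_m$, intersecting them at the branching state, and propagating forward to the tip. Each step depends only on the current set, an attribute and a type. So all the sets that can arise are found by finite iteration.

For (a), extend a feeder by one arc. For (b), relabel the tip of a suitable feeder with $\sigma$, and then use (a) with $\tau=\sigma'$. For (c), use the feeder whose three states bear $\sigma$, $\sigma'$ and $\sigma''$. ∎

**Definition 16.** *The family $\mathcal G(M,k)$ consists of two kinds of gates over $D_M$.*

*A thread gate is a thread with some of its sides chosen as input ports. It has no output ports. It accepts $y$ iff the thread has a resolvant $\rho$ with $\rho(q)\to_\beta y_{\langle q,\beta\rangle}$ for each port $\langle q,\beta\rangle$.*

*A block is a finite graph that is $k$-narrow or is a single vertex without arcs. Its arcs bear attributes, no two arcs leaving one vertex bear the same attribute, and each vertex $v$ bears a range $B_v$. The output ports are the vertices. The input ports are some of the pairs $\langle v,\beta\rangle$ such that no $\beta$-arc leaves $v$. The block accepts $\langle y,x\rangle$ iff*

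- *$x_v\in B_v$ for each vertex $v$,*
- *$x_v\to_\alpha x_{v'}$ for each $\alpha$-arc from $v$ to $v'$, and*
- *$x_v\to_\beta y_{\langle v,\beta\rangle}$ for each input port $\langle v,\beta\rangle$.*

By lemma 15(b), this family contains every constant gate.

**Lemma 17.** *The family $\mathcal G(M,k)$ is regular, with computable automata. A tree for a given thread gate or block can be found in polynomial time.*

**Proof.** A thread gate is written as a word, and the automaton guesses the resolvant. A single vertex without arcs is written as one letter.

For a $k$-narrow block I use the standard encoding behind [Courcelle 1990]. Compute a tree decomposition by [Bodlaender 1996], and give the vertices names from $1,\dots,k$ that are distinct within each bag. Write the decomposition with five kinds of letters: start with no names; introduce a name; add an arc between named vertices; join two subtrees that have the same names in use; and forget a name. The letter that forgets $v$ carries $B_v$ and the ports of $v$.

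The first automaton remembers the names in use and the attributes already used at each. It checks that each letter is applicable, that no attribute is used twice at a vertex, and that no names remain at the root. So each legal tree of this kind describes a $k$-narrow block. The second automaton guesses a value for each vertex when it is introduced, and remembers the value under its name. It checks agreement at joins and checks the conditions of definition 16. ∎

The next two propositions translate between circuits and feature structures.

**Proposition 18.** *Let $\mathcal G$ be a finite subfamily of $\mathcal G(M,k)$. Each circuit over $\mathcal G$ can be converted in polynomial time into a feature structure of cycle width at most $k$ that has a resolvant iff the circuit has a solution.*

**Proof.** Since $M$ is a mode, I can fix a tree-shaped feature structure whose labels are species and form a resolvant, with a state $q_C$ labelled in $C$ for each $C\in M$. I also fix one feeder for each range.

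Take a fresh copy of the thread of each thread gate in the circuit. For each vertex $v$ of each block in the circuit, take a fresh feeder with range $B_v$, and identify $v$ with its tip.

For each $C\in M$, join all the threads of class $C$, including those of the feeders, into one chain whose first and last states bear $\theta(q_C)$. To do so, link consecutive pieces by nonempty walks within $C$, labelling each new state with its species. Such walks exist because $C$ is recurrent, and their lengths can be bounded by $s$. Replace $q_C$ by the chain. Its first state takes the place of $q_C$ below the parent, or as the root, and its last state takes the arcs leaving $q_C$. The result is a tree in which the block vertices are leaves.

Now add the arcs of the blocks. For each input port $\langle q,\beta\rangle$ connected to a wire $v$, add a $\beta$-arc from $q$ to $v$. No attribute is used twice at a state, so this gives a feature structure.

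Every added arc ends at a tip, and arcs from tips lead only to tips. An arc between different blocks leads to the earlier block. So each strongly connected component containing a cycle lies within one block, and the cycle width is at most $k$.

A resolvant restricts to a resolvant of each feeder, so it gives each $v$ a value in $B_v$. It therefore restricts to a solution of the circuit. Conversely, a solution extends to a resolvant of each feeder and each thread. These resolvants agree with the labels at the ends of the threads, and all remaining states can take their labels. Together they form a resolvant of the whole. ∎

**Proposition 19.** *Fix $k$. Given a feature structure $F$ of size $n$ and a set $Z$ of states such that $F-Z$ has cycle width at most $k$, one can list circuits in time $s^{|Z|}n^{O(1)}$ such that*

- *each circuit has size $n^{O(1)}$ and is over $\mathcal G(M,k)$ for some mode $M$, and*
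- *$F$ has a resolvant iff some listed circuit has a solution.*

**Proof.** Fix a spanning tree $T$ of $F$, directed away from the root, and put $a=\max(1,|\mathfrak A|)$. A *plan* consists of a mode $M$, a set $J$ of at most $sa^s$ states, and a function $c$ to the species from

$$K=Z\cup\{\text{root}\}\cup J\cup\{\text{targets of arcs leaving }J\}.$$

There are at most $s^{|Z|}n^{O(1)}$ plans.

Given a plan, let $N$ be the set of states on the paths in $T$ from the root to members of $J$. Call the members of $K$ *pinned*, and call the states outside $K\cup N$ *loose*. Let $V_q$ be the set of values taken at $q$ by those resolvants of $T$ that extend $c$. Dynamic programming on $T$ computes these sets.

I retain a plan iff it meets four conditions. The first two are these.

1. For each $q\in K$, $\theta(q)\preceq c(q)$. Each $\alpha$-arc from a pinned $q$ to a pinned $q'$ has $c(q)\to_\alpha c(q')$. For each $q\in K\setminus N$, $c(q)\in D_M$.
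2. No arc enters $N$ from outside, and each state of $N\setminus J$ has exactly one arc into $N$.

Call the arcs from $N\setminus J$ into $N$ *trunk arcs*. They belong to $T$, because each state of $N\setminus J$ has a child in $N$. An unpinned state of $N$ is not the root, is not in $J$, and does not have its parent in $J$. So it has exactly one incoming and one outgoing trunk arc. Hence the trunk arcs divide into paths with pinned ends and unpinned interiors. Each state of $N\setminus J$ is a nonfinal state of exactly one of these paths. The remaining conditions are these.

3. The values of $c$ at the two ends of each such path lie in one class of $M$. Relabelling the ends by $c$ thus makes the path a thread.
4. For each loose $q$, some range $B_q$ satisfies $V_q\subseteq B_q\subseteq\{\sigma\mid\theta(q)\preceq\sigma\}$.

*The circuit of a retained plan.* Start with a constant gate for $c(q)$ at each $q\in K\setminus N$. Next, make each strongly connected component of the subgraph on the loose states into a block with ranges $B_q$. Order these blocks so that arcs between them lead to earlier blocks. Each is a subgraph of a component of $F-Z$, so it is $k$-narrow or a single vertex without arcs. Every state outside $N$ now has a wire.

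Then add a one-vertex block with range $\{c(q)\}$ for each $q\in K\setminus N$, and add a thread gate for each path in condition 3. Make an input port of each of the following arcs:

- each arc leaving a block of loose states;
- each arc from a state $q\in K\setminus N$, on the one-vertex block just added for $q$;
- each arc from a nonfinal state of a thread, other than its trunk arc.

By condition 2 the target of each such arc is outside $N$. Connect the port to the wire of the target.

A solution of this circuit gives a resolvant of $F$. Use $c$ on pinned states, the wires on loose states, and the resolvants supplied by the thread gates on their interiors. Arcs leaving $J$ are checked by condition 1, and every other arc is checked by a gate. Conversely, a resolvant $\rho$ of $F$ that extends $c$ gives a solution, since $\rho(q)\in V_q\subseteq B_q$ for each loose $q$.

*Each resolvant extends some retained plan.* Let $\rho$ be a resolvant of $F$. Let $M$ be the set of recurrent classes that $\rho$ meets. The tree $T$ shows that $M$ is a mode. Put

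$$N'=\{q\mid\rho(q)\notin D_M\}.$$

By lemma 15(b), no arc enters $N'$ from outside. So $N'$ is empty or forms a subtree of $T$ containing the root.

If $\rho(q)$ is in a recurrent class, then it has a successor in that class under some attribute. By lemma 15(c), all other attributes lead into $D_M$. So $q$ has at most one arc into $N'$. A species outside the recurrent classes occurs at most once along any path. Each branch of the subtree therefore has at most $s$ branching states, and the subtree has at most $a^s$ leaves.

Let $J$ consist of those $q\in N'$ that have no child in $N'$ whose value is in the class of $\rho(q)$. A path never returns to a class it has left, so each branch contains at most $s$ members of $J$. Thus $|J|\le sa^s$. Each leaf of the subtree is in $J$, so $N=N'$.

Let $c$ be the restriction of $\rho$ to $K$. Each state of $N\setminus J$ has a child in $N$ with a value in the same class. That class is recurrent, so the arc to this child is the only arc from the state into $N$. Conditions 1, 2 and 3 follow.

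I prove condition 4 by induction down $T$. Let $q$ be loose, and let the arc of $T$ into $q$ be a $\beta$-arc from $u$. Since $q$ is not pinned, $u\notin J$. If $u\in N$, then the thread on which $u$ is nonfinal forms a feeder with this arc, and its range serves as $B_q$. If $u\notin N$, then $V_u$ is contained in a range, namely $\{c(u)\}$ if $u$ is pinned and $B_u$ if $u$ is loose. Applying lemma 15(a) to this range, $\beta$ and $\theta(q)$ gives $B_q$. ∎

## 5. A SATISFIABILITY DICHOTOMY

The families of section 4 capture both the easy and the hard signatures.

**Definition 20.** *A finite signature is $k$-tame iff $\mathcal G(M,k)$ is tame for each mode $M$.*

**Theorem 21.** *Given a finite signature and $k\geq0$, it is decidable whether the signature is $k$-tame. For each fixed finite signature with $s$ species and each fixed $k$, the following hold.*

*(a) If the signature is $k$-tame, then satisfiability of feature structures of cycle width at most $k$ is in P. More generally, given any feature structure $F$ of size $n$ and a set $Z$ of states such that $F-Z$ has cycle width at most $k$, satisfiability of $F$ is decidable in time $s^{|Z|}n^{O(1)}$.*

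*(b) If the signature is not $k$-tame, then satisfiability is NP-complete, even for feature structures of cycle width at most $k$.*

**Proof.** The modes and their ranges are computable, so decidability follows from lemma 17 and proposition 11. Part (a) follows from theorem 3, proposition 19, lemma 17 and proposition 11. Part (b) follows from theorem 3 and propositions 9 and 18. ∎

The classification depends on $k$, and the exponential dependence on $|Z|$ cannot be avoided in general.

**Proposition 22.** *For some finite signature, satisfiability is in P for acyclic feature structures but NP-complete at cycle width 1. Under the exponential time hypothesis, no algorithm for this signature runs in time $2^{o(|Z|)}n^{O(1)}$ on inputs $F$ and $Z$ with $F-Z$ acyclic.*

**Proof.** Take a type *value* below four species $0$, $1$, $b$ and $b'$. Take a type *clause* below one species for each triple of these four, except $\langle0,0,0\rangle$ and $\langle1,1,1\rangle$. The attributes are as follows.

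- The attribute $L$ sends *value* to *value*, fixes $0$ and $1$, and exchanges $b$ and $b'$.
- Each attribute $i\in\{1,2,3\}$ sends *clause* to *value*, and sends a triple to its $i$th entry.
- The attribute *next* sends *clause* and each triple to *clause*.

Given an acyclic feature structure, first check that each arc joins states of the right kinds. The $L$-arcs then form a forest on the value states. Since $L$ permutes the four species, the value at one state determines the values throughout its tree. Propagate the values demanded by species labels, including triples, and reject if there is a conflict. Give every remaining tree values in $\{b,b'\}$. A clause state can now fail only if its three arcs all lead to $0$ or all lead to $1$, and such values were forced. This decides satisfiability in polynomial time.

In contrast, an $L$-loop confines a state to $\{0,1\}$. Take one such state for each variable, and a *next*-chain of clause states whose arcs lead to their variables. This encodes positive not-all-equal 3-satisfiability, which is NP-complete by [Schaefer 1978], at cycle width 1. Removing the variable states leaves an acyclic graph. The last claim follows from the sparsification lemma of [Impagliazzo, Paturi and Zane 2001] and the usual linear-size reduction from 3-satisfiability. ∎

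The same loops show that the relations $\to_\alpha$ of this signature have an NP-complete CSP. So the complexity on acyclic feature structures cannot be read off from that CSP.

Theorem 21 has two limits. It concerns finite signatures, whereas King's decidability theorem also allows infinitely many types and attributes. Also, the polynomial in part (a) depends on $k$ as well as on the signature. A signature that fails to be $k$-tame for some $k$ has an NP-complete satisfiability problem on unrestricted feature structures, but I have not proved that a signature that is $k$-tame for every $k$ has a polynomial one. The test for tameness is very expensive, but it involves only the signature and $k$, so it need be run only once for a grammar.

## References

[Barto and Kozik 2012] Libor Barto and Marcin Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* 8(1). 2012.

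[Bodlaender 1996] Hans L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing* 25(6). 1996.

[Bulatov 2017] Andrei A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *Proceedings of FOCS*. 2017.

[Bulatov et al. 2026] Andrei Bulatov, Xiaoyang Gong, Bakh Khoussainov and Xinyao Wang. Automatic constraint satisfaction problem. arXiv:2604.19266. 2026.

[Bulatov, Jeavons and Krokhin 2005] Andrei Bulatov, Peter Jeavons and Andrei Krokhin. Classifying the complexity of constraints using finite algebras. *SIAM Journal on Computing* 34(3). 2005.

[Carpenter and King 1995] Bob Carpenter and Paul John King. The complexity of closed world reasoning in constraint-based grammar theories. Fourth Meeting on the Mathematics of Language. 1995.

[Courcelle 1990] Bruno Courcelle. The monadic second-order logic of graphs I: recognizable sets of finite graphs. *Information and Computation* 85(1). 1990.

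[Feder and Vardi 1998] Tomás Feder and Moshe Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing* 28(1). 1998.

[Idziak and Krzaczkowski 2018] Paweł M. Idziak and Jacek Krzaczkowski. Satisfiability in multi-valued circuits. In *Proceedings of LICS*. 2018. arXiv:1710.08163.

[Impagliazzo, Paturi and Zane 2001] Russell Impagliazzo, Ramamohan Paturi and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4). 2001.

[Jeřábek 2018] Emil Jeřábek. Galois connection for multiple-output operations. *Algebra Universalis* 79. 2018. arXiv:1612.04353.

[Kepser 1994] Stephan Kepser. *A satisfiability algorithm for a typed feature logic*. Master's thesis, Universität Tübingen. 1994.

[King 1994] Paul John King. Typed feature structures as descriptions. In *Proceedings of COLING*. 1994. arXiv:cmp-lg/9408003.

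[Kosub 2008] Sven Kosub. Dichotomy results for fixed-point existence problems for Boolean dynamical systems. arXiv:0801.3802. 2008.

[Penn 2001] Gerald Penn. Tractability and structural closures in attribute logic type signatures. In *Proceedings of ACL*, pages 418–425. 2001.

[Schaefer 1978] Thomas J. Schaefer. The complexity of satisfiability problems. In *Proceedings of STOC*. 1978.

[Zhuk 2020] Dmitriy Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM* 67(5). 2020.
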